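# What If Traders Do Not Arrive in Pairs? Population Arithmetic and the Informational Burden of the Core

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many coalitions must be known in order to recognize the core of a market that is not an exact replica? Liu proved that the answer is $n+1$ in Shapley's two-type economy when its $n\ge6$ agents are evenly split. We let the two types number $a$ and $b$, and allow any continuous, strictly monotone, strictly convex preferences with gains from trade. If $a$ and $b$ are coprime, the smallest sufficient family is unique, does not depend on preferences or endowments, and has exactly $1+2\binom ap\binom bq$ members, where $bp-aq=1$ and $1\le p\le a$. If they share a factor, polynomially many coalitions suffice, and in Shapley's economy the minimum is $n+1$ with three small exceptions. In the limit, more than half of all populations require at least $2^{0.4n}$ coalitions. A market that grows one trader at a time toward an interior type share can keep its burden polynomial if and only if that share is $1/4$, $1/3$, $1/2$, $2/3$ or $3/4$. In smooth, nondegenerate Shapley economies with any number of types, the burden is exponential for all but an arbitrarily small fraction of coprime populations.

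> "Let us now introduce a second X and a second Y; so that the field of competition consists of two Xs and two Ys."
>
> —F. Y. Edgeworth, *Mathematical Psychics* (1881)

## 1 Introduction

Since Edgeworth, the standard way to enlarge a market has been to add one trader of every type at once. The device is usually regarded as a convenience. For the question of what traders need to know, it turns out to decide the answer.

Liu (2018) calls a family of coalitions an *informational covering* if every feasible allocation outside the core is blocked by one of its members. The size of a smallest covering is the *minimum informational burden* $\mu$. In Shapley's (1975) economy with $k\ge3$ agents of each of two types, she proves that $\mu=2k+1$. The information can be shared so that nobody knows about more than two coalitions, and a new pair of traders can be admitted with a few updates.

We ask what happens when the numbers do not match. Here are five nearby populations of the same economy.

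| Population $(a,b)$ | Minimum burden |
|---|---|
| $(49,49)$ | $99$ |
| $(50,49)$ | $4{,}901$ |
| $(50,50)$ | $101$ |
| $(51,49)$ | about $3.1\times10^{28}$ |
| $(52,48)$ | $101$ |

The first and third rows are Liu's. The others follow from Theorems 1 and 2 below.

Theorem 1 treats coprime populations. It applies to every two-type economy with continuous, strictly monotone, strictly convex preferences and gains from trade, with any number of goods. Apart from the grand coalition, only two compositions of coalitions matter, namely the Farey parents of the fraction $a/b$. But *every* coalition with either composition is indispensable.

Theorem 2 treats populations with a common factor. The burden is then polynomial, and we compute it exactly in Shapley's two-type economy.

The remaining results concern large markets. Under the assumptions of Theorem 1, Theorem 3 gives the limiting distribution of the burden's exponent, and Theorem 4 identifies the five interior type shares toward which a market can grow, one trader at a time, at polynomial cost. Theorem 5 extends the exponential lower bound to most coprime populations of smooth, nondegenerate Shapley economies with many types.

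These results use Liu's measure and share its limits. They concern exact recovery of the core, and the gains overlooked by a smaller family may be very small. They also count named coalitions, chosen before the allocation is proposed.

Section 2 gives the definitions. Section 3 computes the burden, and Section 4 studies large markets. All proofs are in the Appendix.

### 1.1 Contribution and Related Literature

**Informational coverings.** The closest work is Liu's Theorem 2, which determines $\mu$ in Shapley's economy when $a=b$. We determine it for all $(a,b)$. In the coprime case we also remove the assumptions of two goods, specialized endowments and identical homothetic preferences. The perturbation argument in our Lemma 2 is adapted from hers. The search for nonredundant coalitions goes back to the vital coalitions of Gillies (1959).

**Equal treatment.** Debreu and Scarf (1963) derive equal treatment by letting the worst-off agents of each type block. Green (1972) showed the role of the greatest common divisor: equal treatment holds when the numbers share a factor and typically fails when they do not. Our two cases are therefore his. What we add is which coalitions determine the core, and how many. Proposition 1 combines the worst-off argument with fractional participation in the sense of Aubin (1979).

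**The size and number of blocking coalitions.** Mas-Colell (1978) and Greenberg, Weber and Yamazaki (2007) show that blocking coalitions are abundant in large economies when an efficient allocation is far from competitive. Barman and Echenique (2023) show that small coalitions enforce approximate equilibrium in replica economies with strongly concave utilities. Theorem 1 describes the opposite situation near the boundary of the core, where each of exponentially many coalitions can be the only one able to object.

## 2 Exchange Economies and Coverings: An Overview

There are $L$ goods and $m\ge2$ types. Type $t$ has an endowment $e_t\in\mathbb R_+^L\setminus\{0\}$ and a utility function $u_t$ on $\mathbb R^L_+$, with $u_t(0)=0$.

A *population* is a vector $\mathbf n=(n_1,\dots,n_m)$ of positive integers. The economy $E_{\mathbf n}$ has $n_t$ agents of type $t$. We write $N$ for its set of agents, $n=|N|$, and $g=\gcd(n_1,\dots,n_m)$. The population is *coprime* if $g=1$. With two types we write $\mathbf n=(a,b)$. The *profile* $\pi(S)\in\mathbb Z^m$ of a coalition $S$ lists its number of members of each type.

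We use two assumptions.

- **A1.** Each $u_t$ is continuous, strictly increasing and strictly quasi-concave.
- **A2.** The endowment allocation is not Pareto efficient.

Under A1, assumption A2 does not depend on the population, because improving net trades can be averaged within types and rescaled.

A nonempty coalition $S$ *attains* $w\in\mathbb R_+^N$ if there are bundles $(y_i)_{i\in S}$ with
$$\sum_{i\in S}y_i\le\sum_{i\in S}e_i,\qquad u_i(y_i)\ge w_i\quad(i\in S).$$
It *blocks* $w$ if one of the utility inequalities can be made strict. We call $w$ *feasible* if $N$ attains it. Since bundles can be scaled down, the feasible vectors are exactly the utility vectors of feasible allocations. The core consists of the feasible allocations whose utility vectors are unblocked.

**Definition 1 (Liu).** A family of coalitions is an *informational covering* if every feasible vector that is blocked is blocked by a member of the family. The *minimum informational burden* $\mu(E_{\mathbf n})$ is the least size of a covering.

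In Liu's interpretation, each coalition in the covering must be known to one of its members. Some agent must therefore know at least $\mu/n$ coalitions.

A *Shapley economy* has $m$ goods, type $t$ owns one unit of good $t$ and nothing else, and all agents share one homothetic preference satisfying A1. We represent this preference by a function $v$ that is homogeneous of degree one. Then $v$ is concave, and $v(y+y')>v(y)+v(y')$ for nonzero, nonproportional bundles, so A2 holds. Writing $w(S)=\sum_{i\in S}w_i$, we have
$$S\text{ attains }w\iff w(S)\le v(\pi(S)),\qquad S\text{ blocks }w\iff w(S)<v(\pi(S)).\tag{1}$$
This is Liu's blocking criterion. Superadditivity gives one direction, and splitting the coalition's endowment into proportional shares gives the other.

## 3 Informational Burden with Unequal Numbers

### 3.1 A motivating example

Take the Shapley economy with $v(y)=(\sqrt{y_1}+\sqrt{y_2})^2$.

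*Step 1: Why is a replica cheap?* The population $(3,3)$ splits into three pairs without loss. If one pair receives more than its worth, another receives less. A few overlapping pairs thus pin down all the others, and $\mu=7$.

*Step 2: What changes when one trader leaves?* The population $(3,2)$ cannot be split without loss. For example, $v(3,2)\approx9.899$, while $v(2,1)+v(1,1)\approx9.828$. This surplus leaves room to underpay one coalition without underpaying any other.

*Step 3: Which coalitions must be known?* Give the type-1 agents utilities $1.81,1.84,1.84$. Give the type-2 agents $2.18$ and the remainder, about $2.229$. The poorest pair receives $3.99<v(1,1)=4$, and no other coalition blocks. By symmetry, all six mixed pairs must be known. Theorem 1 shows that the six coalitions of profile $(2,1)$ and the grand coalition complete the list, so $\mu=13$.

### 3.2 Coprime populations

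Let $\gcd(a,b)=1$. There is exactly one integer pair $(p,q)$ with
$$bp-aq=1,\qquad 0\le p\le a,\qquad 0\le q\le b,$$
and it satisfies $p\ge1$ and $q<b$. The *parents* of $(a,b)$ are
$$P^+=(p,q),\qquad P^-=(a-p,b-q).$$
The *imbalance* of a coalition $T$ with profile $(s_1,s_2)$ is $d(T)=bs_1-as_2$. The parents have imbalance $\pm1$, and $N$ is the only nonempty coalition with imbalance zero.

Call $S$ a *bottom coalition* for $w$ if $w_i\le w_j$ whenever $i\in S$ and $j\notin S$ have the same type. It is a *strict* bottom coalition if all these inequalities are strict. Every profile has a bottom coalition.

**Proposition 1 (Reduction to the parents).** *Assume A1 and $\gcd(a,b)=1$. Let $w$ be feasible, let $d(T)>0$, and let $S$ be a bottom coalition of profile $P^+$.*

*(i) If $T$ attains $w$, so does $S$. If $T$ blocks $w$, so does $S$.*

*(ii) If $T\ne S$ attains $w$ and $S$ is a strict bottom coalition, then $S$ blocks $w$.*

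*The same holds for $d(T)<0$ with $P^-$ in place of $P^+$.*

Once an allocation is on the table, three coalitions therefore decide whether it is in the core: $N$ and the two bottom coalitions. A covering has to be chosen beforehand, and it must anticipate every possible bottom coalition.

**Theorem 1 (Exact burden of a coprime population).** *Assume A1–A2 and $\gcd(a,b)=1$. A family is an informational covering of $E_{a,b}$ if and only if it contains $N$ and every coalition of profile $P^+$ or $P^-$. In particular,*
$$\mu(E_{a,b})=1+2\binom ap\binom bq.$$

One entrant into a replica gives $\mu(E_{k+1,k})=2k(k+1)+1$. When $k$ is odd, a second entrant of the same type gives
$$\mu(E_{k+2,k})=1+2\binom{k+2}{(k+1)/2}\binom{k}{(k-1)/2}\sim\frac8\pi\cdot\frac{2^n}{n}.$$

The kind of information changes too. Liu's coverings consist of small groups and two coalitions that omit a single agent. In the last example, every indispensable coalition other than $N$ contains about half the market.

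### 3.3 Populations with a common factor

**Theorem 2 (A common factor makes the burden small).** *Let $g\ge2$.*

*(i) For any number $m$ of types, there is a family of at most $2n^{m+1}\ln n$ coalitions, depending only on $\mathbf n$, that is an informational covering of every economy $E_{\mathbf n}$ satisfying A1.*

*(ii) In a two-type Shapley economy, $\mu(E_{a,b})=n+1$, except that $\mu(E_{a,b})=n+2$ when $(a,b)$ is $(2,2)$, $(2,4)$ or $(4,2)$.*

Part (i) needs more than equal treatment. The usual proof of equal treatment calls on the worst-off coalition of profile $\mathbf n/g$, and when $g$ is small there are exponentially many candidates. We show that polynomially many randomly chosen ones do the same work.

Theorems 1 and 2(ii) together give the burden of Shapley's two-type economy for every population. For other preferences, the exact value when $g\ge2$ is not determined here.

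## 4 Informational Burden in Large Markets

### 4.1 The typical population

Let $H(\theta)=-\theta\log_2\theta-(1-\theta)\log_2(1-\theta)$.

**Theorem 3 (Distribution of the burden).** *Fix two types satisfying A1–A2, and let $0<\theta\le1/2$. As $M\to\infty$, the fraction of populations $(a,b)\in\{1,\dots,M\}^2$ with $\mu(E_{a,b})\ge2^{H(\theta)n}$ converges to*
$$\frac6{\pi^2}(1-2\theta).$$

Taking $\theta=0.08$ shows that, in the limit, more than half of all populations have burden at least $2^{0.4n}$. In those markets some individual must know exponentially many coalitions, however the information is distributed.

### 4.2 Entry one trader at a time

A growing market need not visit typical populations, so one might hope to admit traders in an order that avoids the expensive ones. An *entry path* is a sequence of populations $(a_n,b_n)$, $n\ge n_0$, with $a_n+b_n=n$ and both coordinates nondecreasing.

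**Theorem 4 (Five sustainable proportions).** *Fix two types satisfying A1–A2, and let $\rho\in(0,1)$.*

*(i) If $\rho\in\{\frac14,\frac13,\frac12,\frac23,\frac34\}$, some entry path with $a_n/n\to\rho$ has $\mu(E_{a_n,b_n})=O(n^4)$.*

*(ii) For every other $\rho$, every entry path with $a_n/n\to\rho$ has $\mu(E_{a_n,b_n})>2^{\sqrt n}$ for infinitely many $n$.*

The obstacle is that a market of prime size is always coprime. Its burden is then small only if one parent is small, and a given parent of size $r$ can serve only two residue classes of $n$ modulo $r$. The primes occupy too many classes unless $r\in\{2,3,4,6\}$. A separate argument excludes $r=6$. We do not claim that the bound $2^{\sqrt n}$ is sharp.

### 4.3 Many types

Call a Shapley economy *smooth and nondegenerate* if $v$ is twice continuously differentiable on the open orthant, with Hessian of rank $m-1$ there. An example is $v(y)=(\sum_t\sqrt{y_t})^2$.

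**Theorem 5 (Exponential burden with many types).** *Fix a smooth, nondegenerate Shapley economy with $m\ge2$ types. For every $\varepsilon>0$ there is $\kappa>0$ such that, for all large $M$,*
$$\mu(E_{\mathbf n})\ge2^{\kappa n}$$
*for all but at most $\varepsilon M^m$ of the coprime populations in $\{1,\dots,M\}^m$.*

Coprime populations have density $1/\zeta(m)$, which is about $0.83$ for three types and $0.96$ for five. All other populations have polynomial burden by Theorem 2(i). In these economies, the share of populations whose core can be recognized from sparse information therefore falls to zero as the number of types grows.

## Appendix: Proofs

We use two consequences of A1.

- **(F1)** The set of vectors attained by a coalition is closed. The set it blocks is open in $\mathbb R_+^N$.
- **(F2)** Consider finitely many bundles, each with $u_t\ge c$. Any convex combination of them with positive weights has $u_t\ge c$. The inequality is strict unless the bundles coincide and have utility exactly $c$.

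Closedness follows from compactness. For openness, a member who gains strictly holds a nonzero bundle, and can hand out a little of it so that every member gains strictly. Fact (F2) follows from strict quasi-concavity.

### Proof of Proposition 1

Let $\pi(T)=(s_1,s_2)$ and $d=d(T)$. The integer vector $dP^+-\pi(T)$ has imbalance zero, so it equals $h(a,b)$ for an integer $h$. From
$$ha=dp-s_1>-a,\qquad hb=dq-s_2<db$$
we get $0\le h\le d-1$. Hence the weight vector
$$f=\frac{\mathbf 1_T+h\mathbf 1_N}{d}$$
lies in $[0,1]^N$, and has the same sum as $\mathbf 1_S$ over each type.

Let $N$ attain $w$ with bundles $x_j$, and let $T$ attain it with bundles $y_j$. Set $y_j=0$ outside $T$. When $f_j>0$, put $z_j=(y_j+hx_j)/(df_j)$. By (F2), $u_j(z_j)\ge w_j$. Moreover,
$$\sum_jf_jz_j\le\sum_jf_je_j=\sum_{i\in S}e_i.$$

Let each $i\in S$ keep her own weight $f_i$ and take the shortfall $1-f_i$ from nonmembers of her type. This uses up all the weight. If $\gamma_{ij}$ is the weight that $i$ takes from $j$, including $j=i$, then
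$$\sum_j\gamma_{ij}=1,\qquad\sum_{i\in S}\gamma_{ij}=f_j.$$
Since $S$ is a bottom coalition, $\gamma_{ij}>0$ implies $w_j\ge w_i$. The bundles $\sum_j\gamma_{ij}z_j$ are feasible for $S$, and by (F2) they attain $w$.

If $T$ blocks, we can arrange $u_j(z_j)>w_j$ for some $j\in T$. Any member of $S$ who takes weight from $j$ then gains strictly. This proves (i).

For (ii), note that $f=\mathbf 1_S$ would force $h=0$, because $S\ne N$, and then $T=S$. So $f\ne\mathbf 1_S$, and some nonmember $j$ has positive weight. A member $i$ who takes it has $w_i<w_j$ and gains strictly.

Interchanging the types gives the statement for $P^-$. ∎

### Proof of Theorem 1

Sufficiency follows from Proposition 1(i). For necessity, we show that each listed coalition is the only blocker of some feasible vector.

**Lemma 1 (The efficient frontier).** *For $\xi\in\mathbb R^N_+\setminus\{0\}$, let $\tau(\xi)$ be the largest $t$ for which $t\xi$ is feasible. Then $\tau$ is positive and continuous, and $N$ does not block $\tau(\xi)\xi$.*

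*Proof.* The maximum exists by compactness. It is positive because equal division gives everyone positive utility. If $N$ blocked $\tau(\xi)\xi$, openness would contradict maximality.

If $0\le t<\tau(\xi)$, then $N$ blocks $t\xi$. If $t>\tau(\xi)$, then $t\xi$ is infeasible. By (F1), both properties persist for nearby $\xi$, which gives continuity. ∎

Fix $S$ with profile $P^+$. Its complement $S^c$ has profile $P^-$. For $c\in[0,1]$ and $\lambda\ge0$, form $\xi$ by giving $c$ to each type-1 agent, $1-c$ to each type-2 agent, and an additional $\lambda$ to each member of $S^c$. Put $w(c,\lambda)=\tau(\xi)\xi$.

This vector is feasible, is not blocked by $N$, and is continuous in $(c,\lambda)$. When $\lambda=0$, attaining and blocking depend only on profiles.

*Step 1: $S$ and $S^c$ cannot both attain $w(c,0)$.* Suppose they do, and combine their bundles into one allocation. Since $N$ does not block, neither coalition leaves resources unused. Agents of the same type also hold the same bundle, since otherwise averaging would let $N$ block.

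The net trades $z_1,z_2$ of the two types thus satisfy
$$pz_1+qz_2=0,\qquad az_1+bz_2=0.$$
As $bp-aq=1$, both are zero. So the endowment allocation attains $w(c,0)$. By A2, $N$ blocks it, a contradiction.

*Step 2: $N$ is indispensable.* A single type-1 agent blocks $w(0,0)$ and has positive imbalance. By Proposition 1, $S$ blocks $w(0,0)$. Likewise, $S^c$ blocks $w(1,0)$.

Let $\bar c$ be the least $c$ for which $S^c$ attains $w(c,0)$. By Step 1, $\bar c>0$ and $S$ does not attain $w(\bar c,0)$. By (F1), we can choose $c^*\in(0,\bar c)$ such that $S$ does not attain $w(c^*,0)$.

Neither parent profile attains $w(c^*,0)$. By Proposition 1(i), no proper coalition does. For small $\varepsilon>0$, the vector $(1-\varepsilon)w(c^*,0)$ is therefore blocked by $N$ alone.

*Step 3: $S$ is indispensable.* By (F1) and compactness, we can fix $\lambda>0$ so small that:

- no coalition of profile $P^-$ attains $w(c,\lambda)$ for any $c\in[0,c^*]$;
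- $S$ blocks $w(0,\lambda)$ and does not attain $w(c^*,\lambda)$.

Let $c_1\in(0,c^*]$ be the least $c$ for which $S$ does not block $w(c,\lambda)$. Since $\lambda>0$, $S$ is a strict bottom coalition for $w(c_1,\lambda)$. By Proposition 1(ii), no $T\ne S$ with $d(T)>0$ attains this vector. By Proposition 1(i), no $T$ with $d(T)<0$ attains it.

For $c$ slightly below $c_1$, it remains true that no coalition other than $S$ and $N$ attains $w(c,\lambda)$. There $S$ blocks and $N$ does not, so $S$ is the only blocker.

Interchanging the types handles $P^-$. Each parent is the profile of $\binom ap\binom bq$ coalitions, which gives the formula. ∎

### Proof of Theorem 2(i)

A *ranking* orders the agents within each type. Say that a coalition of profile $\mathbf n/g$ *leads* a ranking if, for every type $t$ and every $0<r<n_t$, it contains more than $r/g$ of the first $r$ agents of type $t$.

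*Step 1: A leading coalition detects unequal treatment.* Take a feasible allocation with utility vector $w$, and rank each type by nondecreasing utility. Let $S$ lead this ranking. Cut each type into consecutive blocks of $g$ agents. Within a type, the first member of $S$ has rank $1$. For $j\ge2$, its $j$-th member lies in one of the first $j-1$ blocks.

Give the $j$-th member the average bundle of block $j$. This uses $1/g$ of total consumption, so it is feasible for $S$. By (F2), nobody loses.

If $S$ does not block, (F2) shows that everyone in block $j$ has exactly the utility of the $j$-th member. By induction on $j$, the vector $w$ is constant on each type.

*Step 2: Few coalitions lead all rankings.* We use Raney's (1960) lemma: if a finite sequence of integers sums to $1$, exactly one of its cyclic shifts has all partial sums positive.

Fix a ranking and draw $S$ uniformly among coalitions of profile $\mathbf n/g$. Along type $t$, write $g-1$ for a member and $-1$ for a nonmember. Leading means that the first $n_t-1$ partial sums are positive.

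The last entry is $-1$ with probability $1-1/g$. Given this, the other entries sum to $1$ and their distribution is invariant under cyclic shifts. So $S$ leads with probability
$$\prod_t\frac{1-1/g}{n_t-1}\ge\prod_t\frac1{2n_t}\ge n^{-m},$$
where the last step uses the arithmetic–geometric mean inequality.

Draw $\lceil n^{m+1}\ln n\rceil$ coalitions independently. The probability that some ranking has no leader is at most $n!\,e^{-n\ln n}<1$. Hence some family of this size contains a leader for every ranking.

*Step 3: Conclusion.* Add one coalition of each nonzero profile. There are fewer than $\prod_t(n_t+1)\le n^m$ of these. A feasible vector unblocked by the resulting family is constant on types. Blocking then depends only on profiles, so no coalition blocks it. The family has at most $n^{m+1}\ln n+n^m\le2n^{m+1}\ln n$ members. ∎

### Proof of Theorem 2(ii)

Let $\Delta\subset\mathbb R^N$ be the space of vectors that sum to zero over each type. Its dimension is $n-2$. Call $S$ *proportional* if $\pi(S)$ is a scalar multiple of $\mathbf n$, and in that case put
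$$\hat S=\mathbf 1_S-\frac{|S|}{n}\mathbf 1_N\in\Delta.$$
Then $\hat S\cdot\delta=\delta(S)$ for $\delta\in\Delta$. Let $\nu$ be the least number of proportional coalitions whose vectors $\hat S$ positively span $\Delta$.

**Lemma 2 (Reduction to positive spanning).** $\mu(E_{a,b})=\nu+2$.

*Proof.* Put $(a',b')=\mathbf n/g$, and measure the imbalance of a profile $s$ by $d=b's_1-a's_2$.

*Upper bound.* Suppose $w$ is feasible and is unblocked by a positively spanning family. Write $w=\bar w+\delta$, with $\bar w$ constant on types and $\delta\in\Delta$. For each $S$ in the family, (1) gives
$$\bar w(S)=\frac{|S|}nw(N)\le\frac{|S|}nv(\mathbf n)=v(\pi(S))\le w(S).$$
So $\hat S\cdot\delta\ge0$ throughout the family. This forces $\delta=0$, and then $w(N)=v(\mathbf n)$.

Let $y\in\mathbb R^2$ list the utilities of the two types, and put $G(s)=y\cdot s-v(s)$. This function is subadditive and homogeneous, and $G(a',b')=0$. A profile blocks exactly when $G$ is negative on it.

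Let $(p,q)$ be the parent of $(a',b')$ with imbalance $1$, and consider the profile $R=(p,q)+(g-1)(a',b')$. If $s$ has imbalance $d>0$, then $dR-s=h(a',b')$ for an integer $h$. Since $ha'\ge R_1-a>-a'$, we have $h\ge0$. Hence $dG(R)\le G(s)$, so $R$ blocks whenever $s$ does. One coalition thus handles all positive imbalances. Symmetrically, one handles all negative imbalances.

*Lower bound.* Give utility $0$ to type 1 and $v(\mathbf n)/b$ to type 2. A single type-1 agent blocks. A profile $s$ with $d\le0$ does not, because $s\le(s_2/b)\mathbf n$. So every covering contains a coalition of positive imbalance. Likewise it contains one of negative imbalance.

Suppose its proportional members do not positively span $\Delta$. Then some nonzero $\delta\in\Delta$ has $\delta(S)\ge0$ for all of them. Let $y$ be a supergradient of $v$ at $\mathbf n$. Then $y\cdot\mathbf n=v(\mathbf n)$, and for nonproportional $s$,
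$$y\cdot s\ge v(\mathbf n+s)-v(\mathbf n)>v(s).\tag{2}$$
In particular, $y$ is strictly positive.

Give each agent $i$ of type $t$ the utility $y_t+\varepsilon\delta_i$. For small $\varepsilon>0$ this vector is feasible, and by (2) no nonproportional coalition blocks it. Nor does any proportional member of the covering. But a bottom coalition $S$ of profile $(a',b')$ has $\delta(S)<0$ and blocks. This is a contradiction. ∎

**Lemma 3 (The value of $\nu$).** *We have $\nu=n$ for $(2,2)$, $(2,4)$ and $(4,2)$, and $\nu=n-1$ otherwise.*

*Proof.* Finitely many vectors positively span a space exactly when they span it and satisfy a linear relation with all coefficients positive (Davis, 1954). Hence $\nu\ge n-1$.

In a space of dimension $r$, call $r+1$ spanning vectors a *full circuit* if their linear relation, which is unique up to scale, has no zero coefficient. Complementing $S$ changes the sign of $\hat S$. So $\nu=n-1$ exactly when the vectors $\hat S$ include a full circuit.

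*Step 1: One type.* Let $I$ be the set of agents of one type, with $|I|=gh$. For an $h$-subset $B$, put $\hat B=\mathbf 1_B-\mathbf 1_I/g$. Choose $A_0\subset A\subseteq I$ with $|A_0|=h-1$ and $|A|=h+1$. Consider the $h$-subsets
$$A\setminus\{i\}\quad(i\in A),\qquad A_0\cup\{j\}\quad(j\in I\setminus A).$$
The indicators of the first group span $\mathbb R^A$, so all the indicators together form a basis of $\mathbb R^I$. Checking coordinates in $A_0$, $A\setminus A_0$ and $I\setminus A$ gives
$$\mathbf 1_I=\sum_{j\in I\setminus A}\mathbf 1_{A_0\cup\{j\}}+(g-1)\sum_{i\in A_0}\mathbf 1_{A\setminus\{i\}}+\bigl(g-(g-1)h\bigr)\sum_{i\in A\setminus A_0}\mathbf 1_{A\setminus\{i\}}.$$
The coefficients sum to $g$. Dividing by $g$ and numbering the sets suitably, we obtain
$$\sum_r\alpha_r\hat B_r=0,\qquad\sum_r\alpha_r=1,\qquad\alpha_1=1-\frac{(g-1)h}g.$$
No $\alpha_r$ vanishes unless $g=h=2$.

*Step 2: Two types.* Apply Step 1 to type 1 with $h=a'$, obtaining $(B_r,\alpha_r)$, and to type 2 with $h=b'$, obtaining $(C_s,\beta_s)$. Take the $n-1$ coalitions
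$$B_1\cup C_1,\qquad B_r\cup C_1\quad(r\ge2),\qquad B_1\cup C_s\quad(s\ge2).$$
The differences of their vectors span $\Delta$. The vectors satisfy a relation with coefficients $\alpha_1+\beta_1-1$, $\alpha_r$ and $\beta_s$, respectively.

The first coefficient equals $1-(g-1)(a'+b')/g$, which vanishes only for $(a,b)=(2,2)$. So we have a full circuit unless $(a,b)=(2,2)$, or $g=2$ and one type has four agents.

*Step 3: $g=2$, $b=4$ and $a\ge6$.* The six two-element subsets of type 2 have vectors $\pm\psi_1,\pm\psi_2,\pm\psi_3$, where the $\psi_r$ are independent. Complement some of the $B_r$ so that all $\alpha_r$ are positive, and renumber so that $\alpha_3$ is the smallest. Put $\Sigma=\sum_{r\ge4}\alpha_r$, so that $\Sigma>\alpha_3$.

The $a+3=n-1$ vectors
$$(\hat B_r,\pm\psi_r)\quad(r=1,2,3),\qquad(\hat B_r,\psi_3)\quad(r\ge4)$$
span $\Delta$. Their relation has coefficients $\alpha_r/2$ for $r=1,2$, then $(\alpha_3\mp\Sigma)/2$, and then $\alpha_r$ for $r\ge4$. None is zero. The case $a=4$, $b\ge6$ is symmetric.

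*Step 4: The exceptions.* Let $a=2$ and $b\in\{2,4\}$. Up to sign, the nonzero vectors $\hat S$ are $(\psi_0,\pm\psi_r)$ for $1\le r\le b-1$. Here $\pm\psi_0$ are the vectors of the type-1 singletons, and $\pm\psi_r$ are those of the halves of type 2. In a full circuit, every proper subfamily is independent.

For $b=2$, a full circuit would need three pairwise nonparallel vectors, and only two exist. For $b=4$, it would need five of the six. These include $(\psi_0,\pm\psi_r)$ for two values of $r$, and those four vectors are dependent. So $\nu\ge n$ in both cases.

Equality is attained by $(\pm\psi_0,\pm\psi_1)$ when $b=2$. When $b=4$, it is attained by $(\psi_0,\pm\psi_1)$, $(-\psi_0,\pm\psi_2)$ and $(-\psi_0,\pm\psi_3)$. ∎

Lemmas 2 and 3 prove Theorem 2(ii). ∎

### Proof of Theorem 3

By Theorem 2(i), only finitely many populations with a common factor meet the bound. By symmetry, it suffices to consider coprime pairs with $b\le a$.

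We have $0<p/a-q/b\le1/a$. Theorem 1, the estimate $\log_2\binom ks=kH(s/k)+O(\log(k+1))$ and the uniform continuity of $H$ give
$$\frac1n\log_2\mu(E_{a,b})=H(p/a)+o(1)$$
as $a\to\infty$, uniformly in $b\le a$.

The equidistribution of $p/a$ is classical (see Dinaburg and Sinai, 1990), and the case we need is short. The number $p$ is the inverse of $b$ modulo $a$, so it runs through the units modulo $a$ as $b$ does. By Möbius inversion, the number of units in $[1,ta]$ is $t\varphi(a)$, with an error bounded by the number of divisors of $a$. Here $\varphi$ is Euler's function and $0\le t\le1$. Summing over $a\le M$ gives
$$\frac3{\pi^2}tM^2+O(M\log M)$$
pairs with $p/a\le t$.

Finally, $H(p/a)\ge H(\theta)$ exactly when $\theta\le p/a\le1-\theta$. The limiting distribution has no atoms, so the $o(1)$ term does not affect the limit. Doubling to include $a<b$ gives the result. ∎

### Proof of Theorem 4

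**(i)** By symmetry, let $\rho=j/(j+1)$ with $j\in\{1,2,3\}$. For each $b\ge2$, let $a$ increase through the range below, and then admit one type-2 agent.

| Case | Range of $a$ |
|---|---|
| $j=1$ | $b$ to $b+1$ |
| $j=2$ | $2b-1$ to $2b+1$ |
| $j=3$, $b$ odd | $3b-1$ to $3b+1$ |
| $j=3$, $b$ even | $3b-2$ to $3b+2$ |

The range for $b$ ends where the range for $b+1$ begins, so this is an entry path.

If $|a-jb|=1$, then $(j,1)$ is a parent, and Theorem 1 gives $\mu=1+2b\binom aj=O(n^4)$. At every other point, either $a=jb$ or both numbers are even. Theorem 2(i) then gives $\mu=O(n^3\log n)$.

**(ii)** We use the following consequence of the Maynard–Tao theorem, due to Banks, Freiberg and Turnage-Butterbaugh (2015, Corollary 3).

> If $D\ge3$ and $\gcd(c,D)=1$, there is a constant $B$ such that infinitely many triples of distinct primes, all congruent to $c$ modulo $D$, have diameter at most $B$.

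Suppose a path with $a_n/n\to\rho$ has $\mu\le2^{\sqrt n}$ for all large $n$. Call $n$ a *coprime date* if $\gcd(a_n,b_n)=1$. Every prime $n\ge n_0$ is one.

At a coprime date, choose a parent of size $r_n\le n/2$, and let $\ell_n$ be its number of type-1 agents. Its imbalance is $\pm1$, which says that
$$|r_na_n-\ell_nn|=1.\tag{3}$$
So $\ell_n/r_n$ is in lowest terms and lies within $1/n$ of $a_n/n$.

*Step 1: The parent is small.* By (3), the parent contains at most a fraction $(r_n+1)/n$ of each type. Since $\binom ks\ge(k/s)^s$, Theorem 1 gives
$$2^{\sqrt n}\ge\Bigl(\frac n{r_n+1}\Bigr)^{r_n}.$$
The base is at least $3/2$ for $n\ge6$, so $r_n=O(\sqrt n)$. Substituting this bound into the base gives $r_n=o(\sqrt n)$.

*Step 2: Nearby coprime dates have the same small parent.* Fix $B$, and let $n<n'\le n+B$ be large coprime dates. The type shares differ by at most $B/n$, so
$$\Bigl|\frac{\ell_n}{r_n}-\frac{\ell_{n'}}{r_{n'}}\Bigr|\le\frac{B+2}n<\frac1{r_nr_{n'}}.$$
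The two reduced fractions are therefore identical.

*Step 3: The denominator of $\rho$.* Fix $c$ and $D$ as in the quoted result, and take a large triple of primes. By Step 2, the three dates share one pair $(\ell,r)$. By (3), each satisfies $\ell n\equiv\pm1\pmod r$. Two have the same sign, so $r$ divides their difference and $r\le B$.

Along these triples, $\ell/r$ takes finitely many values and tends to $\rho$. Hence $\rho$ is rational, and $\ell/r$ is its reduced form for all sufficiently large triples. This holds for every admissible choice of $c$ and $D$.

Since $0<\rho<1$, we have $r\ge2$. If $r\ge3$, take $D=r$. Then $\ell c\equiv\pm1\pmod r$ for every unit $c$, so $\varphi(r)\le2$. Therefore $r\in\{2,3,4,6\}$.

*Step 4: Excluding $r=6$.* By symmetry, suppose $\rho=5/6$. Take $D=36$ and $c=19$, and let $n$ belong to a large triple. Equation (3) forces $(a_n,b_n)=(5b+1,b)$ with $b\equiv3\pmod6$. Within two steps, the path visits one of
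$$(5b+2,\,b),\qquad(5b+2,\,b+1),\qquad(5b+1,\,b+2).$$
Their greatest common divisors are $\gcd(2,b)$, $\gcd(3,b+1)$ and $\gcd(9,b+2)$, all equal to $1$.

By Step 2, the point visited has $(5,1)$ as a parent. Its first coordinate minus five times its second must then be $\pm1$. The actual values are $2$, $-3$ and $-9$, a contradiction.

So $\rho$ has denominator $2$, $3$ or $4$. ∎

### Proof of Theorem 5

There are $m$ choices for a most numerous type. We treat the case where $k=n_1$ is largest, the others being identical. We may assume that $k$ is large. Put
$$\sigma=k^{-1/(m-1)},\qquad\omega(j)=\max_t\operatorname{dist}(jn_t/k,\mathbb Z).$$

*Step 1: Discarding a few populations.* Fix $1\le j<k$ and $z>0$. We claim that, among the $k^{m-1}$ choices of $(n_2,\dots,n_m)$, at most a fraction $(3z)^{m-1}$ give a coprime population with $\omega(j)\le z$.

Let $k'=k/\gcd(j,k)\ge2$. Each $jn_t/k$ with $t\ge2$ is uniformly distributed over the multiples of $1/k'$ modulo $1$. If $z<1/k'$, then $\omega(j)\le z$ makes $k'$ a common factor of the population. Otherwise, each coordinate qualifies with probability at most $(2zk'+1)/k'\le3z$. This proves the claim.

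Fix $\eta\in(0,1/2)$. Call a coprime population *regular* if:

- (a) $n_t\ge\eta k$ for every $t$;
- (b) $\omega(j)>\eta\sigma$ for $1\le j<k$;
- (c) $\omega(j)>2\sigma$ for $1\le j\le\eta k$.

By the claim, the irregular coprime populations make up at most a fraction $m\eta+(3\eta)^{m-1}+6^{m-1}\eta$ of the choices. Choose $\eta$ to make this less than $\varepsilon/(2m)$.

From now on, $\mathbf n$ is regular. Constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $v$, $m$ and $\eta$.

*Step 2: The slack of a profile.* For nonzero $s\in\mathbb R^m_+$, let $|s|=\sum_ts_t$ and define
$$G(s)=\nabla v(\mathbf n)\cdot s-v(s),\qquad W(s)=\Bigl\|s-\frac{s_1}k\mathbf n\Bigr\|_\infty.$$
We claim that
$$G(s)\asymp W(s)^2/|s|.\tag{4}$$

By homogeneity, it suffices to take $|s|=1$. By (a), the point $\mathbf n/n$ lies in a fixed compact subset of the interior of the simplex. On the simplex, $W(s)\asymp\|s-\mathbf n/n\|$.

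The function $G$ and its gradient vanish at $\mathbf n/n$. Its Hessian there is positive semidefinite with kernel $\mathbb R\mathbf n$, and so is positive definite along the simplex. Taylor's theorem gives (4) in a uniform neighborhood of $\mathbf n/n$. Outside that neighborhood, $G$ is positive by (2), and compactness gives (4).

Let $s$ be a profile other than $0$ and $\mathbf n$. If $0<s_1<k$, then $W(s)>\eta\sigma$ by (b). If $s_1\in\{0,k\}$, then $W(s)\ge1$. Hence
$$G(s)\gtrsim\sigma^2/k.\tag{5}$$

*Step 3: A large coalition with little slack.* Let $Q=\lceil1/\sigma\rceil-1$. Dirichlet's simultaneous approximation theorem gives an integer $j$ with
$$1\le j\le Q^{m-1}<k,\qquad\omega(j)\le1/Q\le2\sigma.$$
Since $\omega(k-j)=\omega(j)$, condition (c) gives $\eta k<j<(1-\eta)k$.

Round $(j/k)\mathbf n$ to a nearest integer vector $s^*$. This is a profile with $s_1^*=j$, and (4) gives $G(s^*)\lesssim\sigma^2/k$. For profiles $s$, define
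$$\Phi(s)=\sum_t\frac{s_t(n_t-s_t)}{n_t},\qquad\lambda^*=\min_{\Phi(s)>0}\frac{G(s)}{\Phi(s)}>0.$$
Since $\Phi(s^*)\ge\eta k/2$, we have $\lambda^*\lesssim\sigma^2/k^2$. By (5), every minimizing profile satisfies
$$\Phi(s)=G(s)/\lambda^*\ge\kappa n\tag{6}$$
for a constant $\kappa>0$.

*Step 4: An allocation with few blockers.* For $\lambda>0$, give the $r$-th agent of type $t$ the utility
$$\partial_tv(\mathbf n)+\lambda\,\frac{2r-1-n_t}{n_t},$$
and call this vector $w^\lambda$. Its coordinates sum to $v(\mathbf n)$. A coalition $S$ of profile $s$ satisfies
$$w^\lambda(S)-v(s)\ge G(s)-\lambda\Phi(s),$$
with equality exactly when $S$ consists of the first $s_t$ agents of each type.

At $\lambda=\lambda^*$, all right-hand sides are nonnegative. Applied to singletons, this shows that $w^{\lambda^*}$ is strictly positive. For $\lambda$ slightly above $\lambda^*$, the vector $w^\lambda$ is therefore feasible. By (1), its blockers are exactly one coalition for each minimizing profile.

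Now permute the agents uniformly at random within each type. A fixed coalition can block the permuted vector only if its profile $s$ is minimizing. It then blocks with probability
$$\prod_t\binom{n_t}{s_t}^{-1}\le2^{-\sum_t\min(s_t,\,n_t-s_t)}\le2^{-\Phi(s)}\le2^{-\kappa n},$$
by (6). A covering contains a blocker with probability one, so it has at least $2^{\kappa n}$ members. ∎
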